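# Efficiency of the floating body under adversarial contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex floating body, or Tukey depth region, is a multivariate quantile that is stable under outliers. Anderson and Rademacher showed that membership in the floating body of a symmetric log-concave distribution on $\mathbb R^n$ can be decided in polynomial time from clean samples. We show that the problem remains tractable, with nearly optimal error, when an adversary replaces an $\eta$ fraction of the sample. For every $k$, we estimate the depth of any point within $\tilde O(\eta^{1-1/k})$ in time $(n/\eta)^{O(k)}$. The error depends neither on the dimension nor on the unknown covariance. A statistical query lower bound matches this trade-off up to the constant in the exponent of $n$. For clean data, our polynomial time algorithm needs only a number of samples linear in $n$.

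## 1 Introduction

Quantiles are preferred to moments when the data cannot be fully trusted. Their multivariate counterpart, halfspace depth [Tuk75, DG92], is just as stable: changing an $\eta$ fraction of a dataset changes the depth of every point by at most $\eta$, in any dimension. Estimators based on depth are statistically optimal under contamination [CGR18], but computing depth is hard in general [JP78].

Anderson and Rademacher [AR19, Theorem 16] overcame this hardness for centrally symmetric log-concave distributions. The directional quantiles of such a distribution form a convex function [MR91]. They estimate its values from a clean sample and pass the estimates to the ellipsoid algorithm. This method does not retain the stability of depth. Minimizing a general convex function from approximate values requires errors that are polynomially small in the dimension [RL16], so the argument tolerates only a fraction of outliers that vanishes as $n$ grows. In this paper we obtain efficiency and stability together.

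**The floating body.** The level sets of depth are the convex floating bodies of [BL88, SW90]. We use the notation of [AR19].

**Definition 1.** Let $X\in\mathbb R^n$ be a random vector with a density. The *depth* of $x$ is $\mathrm{HD}(x)=\inf_{\theta\ne0}P(\langle X-x,\theta\rangle\ge0)$. The *floating body* at level $q$ is
$$\Phi_qX=\{x:\langle x,\theta\rangle\le Q_q(\langle X,\theta\rangle)\text{ for all }\theta\},$$
where $Q_q$ denotes the $q$-quantile.

**Definition 2.** An *$\eta$-corrupted sample* of size $N$ is obtained from $N$ iid copies of $X$ by an adversary who inspects them and replaces at most $\eta N$ of them by arbitrary points.

**Our contributions.** Let $X$ be symmetric and log-concave, with unknown covariance. From an $\eta$-corrupted sample we estimate the depth of all points within
$$C\eta^{1-1/k}\log^C(1/\eta),$$
in time $(n/\eta)^{O(k)}$ per point (Theorem 19). An error of order $\eta$ is unavoidable already for $n=1$. The resulting membership oracle (Theorem 20) strengthens [AR19, Theorem 16] in two ways. To describe them, suppose that the covariance is at most the identity, let $\epsilon\le1$ be the accuracy, and fix any $\gamma>0$.

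1. The oracle tolerates a fraction $c_\gamma(\epsilon(1-q))^{1+\gamma}$ of adversarial points, in every dimension. The condition number enters only the running time, and only through its logarithm.
2. On clean data it uses $O_\gamma\big(n/(\epsilon(1-q))^{2+2\gamma}\big)$ samples, in place of an unspecified polynomial. This is close to the bound that [AR19, Corollary 12] gives for the statistical problem alone.

In Section 7 we show that statistical query algorithms need resources $n^{\Omega(k)}$ to reach error $c_k\eta^{1-1/k}$. As in [AR19], the center of symmetry is the origin. We do not treat the stable and power-law families of that paper, and we make no attempt to optimize constants.

Our preprocessing (Section 4) adapts known methods. Removing outliers by certifying higher moments is due to [KS17a, KS17b]. Storozhenko [Sto26] obtained such certificates, and robust mean and covariance estimates, for all log-concave distributions. Moment estimates of fixed order do not determine depth, however. Robust gradient and Hessian methods [DKK+19, LCD+23] lose accuracy with the size of the derivatives of the loss, and our loss is an indicator function. Localization methods for learning halfspaces [ABL17, Zhe26] use thin slabs, as we do. They approximate the optimum within a constant factor, whereas we need a small additive error when the optimum is a constant. The new ingredients are a curvature inequality for floating bodies (Section 3) and a search procedure that exploits it (Section 5).

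## 2 Preliminaries

We assume $n\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for the closed Euclidean ball, and $\hat x=x/\|x\|$. Halfspaces are closed, and $\mathbb R^n$ counts as a halfspace. The letters $c,C$ denote positive absolute constants that may change between occurrences. The variable $Z$ is standard Gaussian and independent of everything else, and $\varphi_s$ is the density of $sZ$. The covariance of $X$ is $\Sigma$, and $s_m,s_M>0$ are given bounds with $s_m^2I\preceq\Sigma\preceq s_M^2I$.

**Algorithmic convexity.** For a convex body $K$, let $K_\epsilon=K+B(0,\epsilon)$ and $K_{-\epsilon}=\{x:B(x,\epsilon)\subseteq K\}$. An *$\epsilon$-weak membership decision* for $x$ is a correct assertion that $x\in K_\epsilon$ or that $x\notin K_{-\epsilon}$ [GLS88]. Running times count operations on real numbers. Spectral decompositions, elementary functions and the normal distribution function are treated as polynomial time primitives.

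**Probabilistic tools.** Linear images and independent sums of log-concave vectors are log-concave. We also use the following known results.

**Lemma 3** ([Hen80], [LV07, Lemma 5.7 and Theorem 5.14]). *A symmetric log-concave random variable $W$ with variance $\sigma^2$ and density $f_W$ satisfies*
$$1/\sqrt{12}\le\sigma f_W(0)=\sigma\max f_W\le1/\sqrt2,\qquad P(|W|>a\sigma)\le e^{1-a}.$$
*In particular, $\mathbb E|W|^j\le(Cj\sigma)^j$. An isotropic log-concave density on $\mathbb R^d$ is at most $(C\sqrt d)^d$.*

**Theorem 4** ([Bus49, Bal88]). *If a random vector $W$ has an even log-concave density, then $\theta\mapsto1/f_{\langle W,\theta\rangle}(0)$ is a norm.*

This is Ball's theorem that $y\mapsto1/\int_0^\infty f(ry)\,dr$ is a norm, applied to the two-dimensional marginal densities $f$ of $W$.

**Theorem 5** ([BKL26, Theorem 1.2]). *For $j\ge2$, the $j$th cumulant tensor of an isotropic log-concave vector in $\mathbb R^n$, viewed as an $n\times n^{j-1}$ matrix, has operator norm at most $C^j(j-1)!$.*

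Theorem 5 comes from the recent proof of the Kannan–Lovász–Simonovits conjecture. We use it only in Lemma 10, and not at all for clean data.

**Uniform convergence of empirical distributions.** Call two measures *$\eta$-close* if they differ by at most $\eta$ on every intersection of two halfspaces. This class of sets has VC dimension $O(n)$.

**Theorem 6.** *Take $N\ge Cn/\eta^2$ iid samples of an isotropic log-concave vector, where $\eta<1$. Each of the following holds with probability at least $0.95$.*

1. *The empirical and true distributions are $\eta$-close* [Ver18, Theorem 8.3.23].
2. *The empirical second moment matrix is within $\eta$ of $I$ in operator norm* [ALPT11].

The probability stated in [ALPT11] is $1-2e^{-c\sqrt n}$. For bounded $n$, part 2 follows from Chebyshev's inequality.

## 3 The role of curvature

We first explain the plan informally. After preprocessing, we will know the probabilities of halfspaces within some $\xi$ slightly larger than $\eta$. If their indicators are smoothed at width $s$, we will know gradients within $\xi/s$. A point whose estimated gradient vanishes may then be suboptimal by $\xi/s$ times its distance to the optimum. Balancing this against a smoothing bias of $s^2$ suggests an error of $\xi^{2/3}$.

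To do better we must get within distance $s$ of the optimum. Strong convexity would suffice, but it fails: for a cube, the quantile function is linear near a coordinate direction. We will show that whenever smoothing has a noticeable cost, the objective is curved in all but a few directions. Those few can be searched exhaustively.

The source of this curvature is the next inequality. The convexity theorem of [MR91] corresponds to $\mathcal B((y-m)^2)\ge0$, and we need a lower bound on this quantity. The proof uses the one-dimensional transport map from the proofs of Busemann and Ball, and keeps track of the slack. See [CK12] for an infinitesimal form of their argument.

**Lemma 7.** *Let $f$ be the density of the sum of a symmetric log-concave vector in $\mathbb R^2$ and an independent centered nondegenerate Gaussian vector. For $t>0$ put*
$$\mathcal A(\psi)=\int\psi(y)f(t,y)\,dy,\qquad\mathcal B(\psi)=-\int\psi(y)\,\partial_1f(t,y)\,dy,\qquad m=\frac{\mathcal A(y)}{\mathcal A(1)}.$$
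*Then*
$$\mathcal B\big(1-\cos(y-m)\big)\le3\,\mathcal B\big((y-m)^2\big)-\frac mt\,\mathcal A\big(\sin(y-m)\big).$$

*Proof.* Let $\Theta(y)=3y^2-1+\cos y$ and write $f(t\tau,y+m\tau)=e^{-V(\tau,y)}$. The function $V$ is smooth, even and convex. Its Hessian is bounded because of the Gaussian summand, and $\int ye^{-V(1,y)}dy=0$. We will prove
$$\int\Theta(y)\,\partial_1V(1,y)\,e^{-V(1,y)}\,dy\ge0.\tag{1}$$
By the chain rule and integration by parts, the left side equals $t\mathcal B(\Theta(y-m))+m\mathcal A(\Theta'(y-m))$. Since $\mathcal A(y-m)=0$, inequality (1) gives the lemma.

For $y>0$ let $a(y)=\Theta(y)/y\ge0$ and $b(y)=\Theta'(y)/y$. From $5\le\Theta''\le7$ we get
$$a'(y)=y^{-2}\int_0^yu\,\Theta''(u)\,du\ge\tfrac52,\qquad|yb'(y)|=|\Theta''(y)-b(y)|\le2.\tag{2}$$

For $y,z>0$ let $U(y)=V(1,y)$ and $W(z)=V(1,-z)=V(-1,z)$. The measures $ye^{-U(y)}dy$ and $ze^{-W(z)}dz$ on $(0,\infty)$ have the same mass $M$. For $r\in(0,M)$, define $y=y(r)$ and $z=z(r)$ by
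$$\int_0^yue^{-U(u)}du=\int_0^zue^{-W(u)}du=r.$$
With $J=dz/dy$, we have $U(y)-W(z)=-\log J-\log(z/y)$. Twice the left side of (1) equals
$$\int_0^M\big[2a(y)\,\partial_1V(1,y)+2a(z)\,\partial_1V(1,-z)\big]\,dr.\tag{3}$$
Compare $V(-1,z)$ with the tangent plane at $(1,y)$, and $V(-1,-y)$ with the tangent plane at $(1,-z)$. Convexity gives
$$\begin{aligned}2\partial_1V(1,y)&\ge U(y)-W(z)+(z-y)U'(y),\\2\partial_1V(1,-z)&\ge W(z)-U(y)+(y-z)W'(z).\end{aligned}$$
On a compact subinterval of $(0,M)$, integration by parts gives
$$\int a(y)(z-y)U'(y)\,dr=\int\big[b(y)(z-y)+a(y)(J-1)\big]\,dr-\Big[\Theta(y)(z-y)e^{-U(y)}\Big].$$
The same holds with $(y,U,J)$ and $(z,W,1/J)$ exchanged.

The boundary terms vanish as $r\to0$. They also vanish as $r\to M$. Indeed, with constants depending on $f$, we have $e^{-C(1+y^2)}\le M-r\le Ce^{-cz}$. Hence $z\le C(1+y^2)$, and likewise $y\le C(1+z^2)$, while $e^{-U}$ and $e^{-W}$ decay exponentially.

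Therefore (3) is at least the integral of
$$a(y)(J-1-\log J)+a(z)\Big(\frac1J-1+\log J\Big)+(a(z)-a(y))\log\frac zy-(b(z)-b(y))(z-y).$$
The first two terms are nonnegative. By (2), the last two sum to at least $\frac12(z-y)\log(z/y)\ge0$. □

## 4 Summaries of a corrupted sample

Our depth algorithm sees the data only through the following object.

**Definition 8.** Let $X$ have distribution $\mu$. A finitely supported positive measure $\nu$ is a *$\xi$-summary* of $X$ if
$$\Big|\int_H\langle z,v\rangle^j\,d(\nu-\mu)(z)\Big|\le\xi$$
for every halfspace $H$, unit vector $v$ and $j\in\{0,1,2\}$.

**Lemma 9.** *Let $\rho\ge1$ and $\tau(\nu)=\sup_{\|v\|=1}\int(\langle z,v\rangle^2-\rho^2)_+\,d\nu$. If $\nu$ is $\eta$-close to $\mu$, then it is a $\xi$-summary for $\xi=2\eta\rho^2+\tau(\mu)+\tau(\nu)$.*

*Proof.* Clipping $y=\langle z,v\rangle$ to $[-\rho,\rho]$ changes $y^j$ by at most $(y^2-\rho^2)_+$. For $j=1,2$, the clipped integral over $H$ is the integral of the measures of $H\cap\{\pm y\ge a\}$ against $(\pm1)^jja^{j-1}da$ on $[0,\rho]$, summed over both signs. So its values for $\mu$ and $\nu$ differ by at most $2\eta\rho^j$. The case $j=0$ is immediate. □

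To control $\tau(\nu)$ we certify a high moment. For a homogeneous polynomial $P$ of even degree $p$, let $\|P\|_*$ be the minimum of $\sum_j\|A_j\|$ over all representations
$$P(v)=\sum_{j=0}^p\langle v^{\otimes j},A_jv^{\otimes(p-j)}\rangle.$$
Then $|P(v)|\le\|P\|_*\|v\|^p$, and $\|P\circ L\|_*\le\|P\|_*$ for every linear map with $\|L\|\le1$.

**Lemma 10.** *Let $X_1,\dots,X_N$ be iid copies of a symmetric isotropic log-concave vector $X$, with $N\ge n^p$. With probability at least $0.95$, the polynomial $P(v)=\frac1N\sum_i\langle X_i,v\rangle^p$ satisfies $\|P\|_*\le(Cp)^p$.*

*Proof.* The moment $\mathbb E\langle X,v\rangle^p$ is a sum of products of cumulants, indexed by the partitions of $\{1,\dots,p\}$ without singletons. A partition with block sizes $p_1,\dots,p_j$ contributes $\langle v^{\otimes j},Av^{\otimes(p-j)}\rangle$, where $A$ is a tensor product of the matrices in Theorem 5. Thus $\|A\|\le C^p\prod_i(p_i-1)!$. These products of factorials sum to at most $p!$, as one sees by counting permutations by their cycles.

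The error of the empirical moment tensor has expected squared Hilbert–Schmidt norm at most $\mathbb E\|X\|^{2p}/N\le(Cp)^{2p}$. Add this error to $A_0$ and use Markov's inequality. □

The covariance is unknown, so we refine an upper bound on it iteratively, as in [CDGW19].

---

**Subroutine 1** Summary of a corrupted sample

**Input:** $\eta$-corrupted sample $x^{(1)},\dots,x^{(N)}$, even $p\ge4$, bounds $s_m,s_M$.

**Output:** A matrix $S$ and a measure $\nu$.

1. Set $S=s_M^2I$.
2. Let $z_i=S^{-1/2}x^{(i)}$. Over weights $\omega\in[0,1]^N$ with $\sum_i\omega_i\ge(1-\eta)N$ and matrices $\Gamma\succeq0$, minimize
$$\Big\|v\mapsto\frac1N\sum_i\omega_i\langle z_i,v\rangle^p+\langle v^{\otimes p/2},\Gamma v^{\otimes p/2}\rangle\Big\|_*$$
within additive error $1$. Let $\nu=\frac1N\sum_i\omega_i\delta_{z_i}$.
3. If $S$ has been updated $\lceil2\log_2(s_M/s_m)\rceil$ times, return $S,\nu$. Otherwise replace $S$ by $S^{1/2}\big(\int zz^Td\nu+I/4\big)S^{1/2}$ and go to step 2.

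---

**Lemma 11** (Correctness of Subroutine 1). *Let $X$ be symmetric and log-concave. Put $\xi=Cp^2\eta^{1-2/p}$ and suppose $\xi\le1/4$.*

1. *Let $N\ge C(n^p+n/\eta^2)$. With probability at least $0.9$ over the clean sample, for every corruption of it, Subroutine 1 returns a matrix with $\Sigma\preceq S\preceq3\Sigma$ and a $\xi$-summary of $S^{-1/2}X$. It takes time $\mathrm{poly}(N)\log(2s_M/s_m)$.*
2. *From a clean sample of size $N\ge Cn/\eta^2$, such a pair can be computed with probability at least $0.9$ in time $\mathrm{poly}(N)$, without $s_m$ and $s_M$.*

*Proof.* 1. Assume that the events of Theorem 6(1) and Lemma 10 hold for the clean sample of $\Sigma^{-1/2}X$. Suppose that $\Sigma\preceq S$, as is true initially, so that $\|S^{-1/2}\Sigma^{1/2}\|\le1$. Let $\mu$ be the distribution of $S^{-1/2}X$.

Give weight $1$ to the untouched points and $0$ to the others. Let $\Gamma$ be the sum of $\frac1Nz^{\otimes p/2}(z^{\otimes p/2})^T$ over the transformed clean points $z$ that the adversary removed. This is a feasible solution of value at most $(Cp)^p$. Hence the computed measure satisfies $\int\langle z,v\rangle^pd\nu\le(Cp)^p$ for all unit $v$. So does $\mu$, by Lemma 3.

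Sampling, corruption and reweighting each contribute at most $\eta$, so $\nu$ is $3\eta$-close to $\mu$. With $\rho=Cp\eta^{-1/p}$, both $\tau(\mu)$ and $\tau(\nu)$ are at most $(Cp)^p\rho^{2-p}\le\eta\rho^2$. By Lemma 9, $\nu$ is a $\xi$-summary.

In particular, the second moment matrices of $\nu$ and $\mu$ differ by at most $1/4$ in norm. The updated matrix $S'$ therefore satisfies $\Sigma\preceq S'\preceq\Sigma+S/2$. At the end, $S\preceq2\Sigma+s_m^2I\preceq3\Sigma$.

Step 2 is a convex program in $\omega,\Gamma,A_1,\dots,A_p$, with $A_0$ taken to be the symmetric tensor of the residual polynomial. The solution exhibited above uses only points and matrices of norm at most $(CpnN)^p$. After restricting to these, the ellipsoid algorithm solves the program in time $\mathrm{poly}(N)$.

2. Assume both events of Theorem 6. Let $S$ be $3/2$ times the empirical second moment matrix, so that $\Sigma\preceq S\preceq2\Sigma$. Let $\nu$ be the empirical distribution of $S^{-1/2}X$. Since $(y^2-\rho^2)_+=y^2-\min(y^2,\rho^2)$, we have $\tau(\nu)\le\tau(\mu)+\eta+2\eta\rho^2$. Apply Lemma 9 with the same $\rho$. □

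## 5 Depth estimation from a summary

Throughout this section, $X$ is symmetric and log-concave with $I/3\preceq\Sigma\preceq I$, and $\nu$ is a $\xi$-summary with $N$ atoms. Let $\Lambda=\log(1/\xi)$, let $d$ be an integer with $4\le d\le8\Lambda$, and put
$$\beta=\Lambda^{C_0}\xi^{1-2/d}.$$
Here $C_0$ is a large absolute constant, and $\xi$ is sufficiently small in terms of $C_0$. No other constant depends on $C_0$. We write $a\lesssim b$ for $a\le\Lambda^Cb$. Thus $\beta\le1$, and any quantity that is $\lesssim\xi$ is at most $\beta/2$. Our goal is to estimate depth within $C\beta$.

### 5.1 A convex potential

Let $x$ be the query point and $t=\|x\|$. By Lemma 3, $\mathrm{HD}(x)$ is within $C\beta$ of $1/2$ if $t<\beta$, and within $C\beta$ of $0$ if $t>\Lambda$. So assume $\beta\le t\le\Lambda$. For $w=(u,s)\in x^\perp\times\mathbb R$ define
$$G(w)=P\big(|\langle X,\hat x+u\rangle+sZ|\le t\big),\qquad F=\frac{t^2}G,\qquad\Psi(w)=F(w)-\beta\log s\quad(s>0).$$
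The logarithmic barrier selects the width at which smoothing costs about $\beta$.

**Lemma 12.**

1. *$F$ is convex and $Ct$-Lipschitz, and $ct(1+\|w\|)\le F(w)\le Ct(1+t+\|w\|)$.*
2. *$\mathrm{HD}(x)=(1-\sup G)/2$.*
3. *$\Psi$ has a minimizer $w^*=(u^*,s^*)$. It satisfies $\|w^*\|\le R:=C\Lambda$, $s^*\ge\xi$ and $F(w^*)\le\inf F+\beta$.*

*Proof.* 1. Let $U$ be independent and uniform on $[-1,1]$. The density of $\langle X,\hat x+u\rangle+sZ+tU$ at $0$ is $G(w)/(2t)$. By Theorem 4, $F(w)/t$ is a norm of the vector $(\hat x+u,s,t)$. By Lemma 3, this norm is within constant factors of the Euclidean norm.

2. In Definition 1, directions with $\langle\theta,x\rangle\le0$ give probability at least $1/2$. The others can be scaled to $\theta=\hat x+u$, and give $(1-G(u,0))/2$. Finally, $F$ is convex and even in $s$, so $G(u,s)\le G(u,0)$.

3. We have $\Psi(w)\ge ct\|w\|-t\log(1+\|w\|)$ and $\Psi(0,1)\le Ct\Lambda$, and $\Psi\to\infty$ as $s\to0$. This gives existence and the bound on $\|w^*\|$. At the minimizer, $\nabla F(w^*)=(0,\beta/s^*)$. Hence $s^*\ge\beta/(Ct)\ge\xi$, and convexity gives $F(u,0)\ge F(w^*)-\beta$ for all $u$. □

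The next lemma turns bounds on values into bounds on second derivatives. We write $v_s$ for the last coordinate of $v\in x^\perp\times\mathbb R$.

**Lemma 13.** *Let $s>0$ and $\|v\|=1$. If $\rho\mapsto G(w+\rho v)$ is within $a$ of an affine function on $[0,s/2]$, then $s^2|\partial_v^2G(w)|\lesssim a+\xi$.*

*Proof.* Write $v=(v',v_s)$, $T=\langle X,\hat x+u\rangle$ and $Y=\langle X,v'\rangle$. By symmetry,
$$G(w+\rho v)=-1+2\,\mathbb E\int_{-\infty}^{t-T}\frac1{s+\rho v_s}\,\varphi_1\Big(\frac{b-\rho Y}{s+\rho v_s}\Big)\,db.$$
For complex $\rho$ with $|\rho|\le s/(10+10|Y|)$, the integrand has modulus at most $(C/s)e^{-cb^2/s^2}$. So the inner integral is holomorphic and bounded by $C$ on this disc. Cauchy's estimate and Lemma 3 give $|\partial_v^jG|\le j!\,(Cj/s)^j$ at every point with $s>0$.

Take $j=\lceil\Lambda\rceil$ and $h=cs/j$. On $[0,h]$, the function $G(w+\rho v)$ is within $e^{-j}\le\xi$ of its Taylor polynomial of degree $j-1$. This polynomial is within $a+\xi$ of an affine function. Apply Markov's inequality for polynomials twice to their difference. It gives $|\partial_v^2G(w)|\le(2j^2/h)^2(a+\xi)$. □

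Let $\phi(a,s)=P(|a+sZ|\le t)$, and define the computable estimates
$$\tilde G(w)=\int\phi(\langle z,\hat x+u\rangle,s)\,d\nu(z),\qquad\tilde\Psi=t^2/\tilde G-\beta\log s.$$
We work in $\Omega=\{w:\|w\|\le12R,\ s\ge\xi\}$. There, $t\lesssim G\le Ct$ and $ct\le F\lesssim t$.

**Lemma 14.** *On $\Omega$ we have $|\tilde G-G|\le C\xi$ and*
$$s\|\nabla\tilde\Psi-\nabla\Psi\|+s^2\|\nabla^2\tilde\Psi-\nabla^2\Psi\|\lesssim\xi.$$
*Moreover, $|\tilde\Psi|\lesssim1$ and $\|\nabla^2\tilde\Psi\|\lesssim\xi^{-2}$.*

*Proof.* For $i+j\le2$, the function $a\mapsto\partial_s^i\partial_a^j\phi(a,s)$ vanishes at $-\infty$ and has total variation at most $Cs^{-i-j}$. Write it as an integral of indicators of half-lines and apply Definition 8. This gives $s^l\|\nabla^l(\tilde G-G)\|\le C\xi$ for $l=0,1,2$.

The quantities $t/G$, $s\nabla G/t$ and $s^2\nabla^2G/t$ all have norm $\lesssim1$. For the second, use $\nabla G=-(G/t)^2\nabla F$. For the third, use Lemma 13 with $a=Ct$. Since $\xi/t\le\Lambda^{-C_0}$, replacing $G$ by $\tilde G$ changes each of them by $\lesssim\xi/t$. Now $F/t$, $s\nabla F/t$ and $s^2\nabla^2F/t$ are fixed polynomials in these three quantities, and the claims follow. □

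### 5.2 Almost critical points

Call $w\in\Omega$ *almost critical* if $s\|\nabla\Psi(w)\|\le\alpha$. Here $\alpha=\Lambda^C\xi$, with the constant supplied by the next lemma.

**Lemma 15.** *Let $r\ge\xi/6$, and let $D=B(w_0,2r)\cap\{s\ge\xi\}$ be a nonempty subset of $\Omega$. In time $\mathrm{poly}(N,n,1/\xi)$ one can find $w\in D$ with*
$$\langle\nabla\tilde\Psi(w),w-w'\rangle\le\xi^3\quad\text{for all }w'\in D.\tag{4}$$
*If $\|w_0-w^*\|\le r$, then every such $w$ is almost critical.*

*Proof.* We use the Frank–Wolfe method. The point $w'$ maximizing the left side of (4) has a closed form. If it violates (4), move to $w+\xi^6(w'-w)$. By Lemma 14 this lowers $\tilde\Psi$ by at least $\xi^9/2$, so there are at most $\xi^{-10}$ moves.

Now suppose $\|w_0-w^*\|\le r$, and let $g=\nabla\tilde\Psi(w)$. Convexity gives $\langle\nabla\Psi(w),w-w^*\rangle\ge0$. By Lemma 14, $\langle g,w-w^*\rangle\ge-\Lambda^Cr\xi/s$. For a unit vector $v$ put
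$$w'=w+\frac\xi{6r}(w^*+rv-w).$$
This point lies in $B(w_0,2r)$ and within distance $\xi$ of $w$. Whenever it lies in $D$, condition (4) gives
$$-\langle g,v\rangle\le6\xi^2+\Lambda^C\xi/s\lesssim\xi/s.\tag{5}$$
For $v=(0,1)$ we do have $w'\in D$, because $s^*\ge\xi$. Then (5) and Lemma 14 give $\beta-s\,\partial_sF(w)\lesssim\xi$. Hence $Cts\ge\beta/2$, and so $s\ge2\xi$. Consequently $w'\in D$ for every $v$, and (5) bounds $\|g\|$. Lemma 14 completes the proof. □

Either an almost critical point is good enough, or the direction from it to the optimum is nearly flat.

**Lemma 16.** *Let $w$ be almost critical.*

1. *If $\|w^*-w\|\le s$, then $G(w)\ge\sup G-C\beta$.*
2. *Otherwise, $v=(w^*-w)/\|w^*-w\|$ satisfies $s^2\partial_v^2\Psi(w)\lesssim\xi$.*

*Proof.* 1. We have $s\|\nabla F(w)\|\le\alpha+\beta\le2\beta$. Convexity and Lemma 12 give $F(w)\le\inf F+3\beta$. Now use $G=t^2/F$ and $F\ge ct$.

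2. For $0\le\rho\le s/2$, convexity gives $\Psi(w+\rho v)\le\Psi(w)$. So on this interval $\Psi$ exceeds its tangent line at $\rho=0$ by at most $\alpha$. The same is then true of each of its convex summands, $F$ and $-\beta\log s$. For the second summand, taking $\rho=s/2$ gives $\beta v_s^2\le C\alpha$. Hence
$$s|\partial_vF(w)|\le\alpha+\beta|v_s|\le C\sqrt{\alpha t}.$$
The increment $\Delta=F(w+\rho v)-F(w)$ is thus within $\alpha$ of a linear function of $\rho$, and $\Delta^2\le C\alpha t$. With $F=F(w)$ we have
$$G(w+\rho v)=\frac{t^2}F-\frac{t^2\Delta}{F^2}+\frac{t^2\Delta^2}{F^2(F+\Delta)}.$$
Both $F$ and $F+\Delta$ are at least $ct$, so this is within $C\alpha$ of an affine function. Lemma 13 gives $s^2|\partial_v^2G(w)|\lesssim\xi$. We have now bounded all three terms in
$$\partial_v^2\Psi=-\frac{F^2}{t^2}\,\partial_v^2G+\frac{2(\partial_vF)^2}F+\frac{\beta v_s^2}{s^2},\tag{6}$$
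and the claim follows. □

The inequality of Section 3 shows that there are few nearly flat directions.

**Lemma 17** (Curvature outside a small subspace). *Let $w$ be almost critical. Every $d$-dimensional subspace $E\subseteq x^\perp$ contains a unit vector $v$ with $s^2\partial_v^2\Psi(w)\ge\Lambda^{C_0-C}\xi$.*

*Proof.* Let $T=\langle X,\hat x+u\rangle$ and let $Y$ be the orthogonal projection of $X$ onto $E$. For functions $\psi$ on $E$ put
$$\mathcal A(\psi)=\mathbb E[\psi(Y)\varphi_s(t-T)],\qquad\mathcal B(\psi)=-\mathbb E[\psi(Y)\varphi_s'(t-T)],\qquad m=\frac{\mathcal A(y)}{\mathcal A(1)}\in E.$$
Differentiating $G=2P(T+sZ\le t)-1$ gives, for $v\in E$,
$$\partial_vG=-2\mathcal A(\langle v,y\rangle),\qquad\partial_v^2G=-2\mathcal B(\langle v,y\rangle^2),\qquad\partial_sG=-2s\mathcal B(1).$$
Almost criticality gives $s\|\nabla_uF\|\le\alpha$ and $s\,\partial_sF\ge\beta/2$. Therefore
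$$s\|\mathcal A(y)\|\lesssim\xi,\qquad\beta\lesssim s^2\mathcal B(1).\tag{7}$$

For $\zeta\in E$, apply Lemma 7 to $(T+sZ,\langle\zeta,Y\rangle+\epsilon Z')$, where $Z'$ is an independent copy of $Z$, and let $\epsilon\to0$. We obtain
$$\mathcal B\big(1-\cos\langle\zeta,y-m\rangle\big)\le3\mathcal B\big(\langle\zeta,y-m\rangle^2\big)+\mathcal R(\zeta),\tag{8}$$
where $\mathcal R(\zeta)=t^{-1}\|\zeta\|\|m\|\,|\mathcal A(\sin\langle\zeta,y-m\rangle)|$. We next show that the centering and the remainder are negligible.

*The centering.* Let $\lambda=s\mathcal A(1)$. Pointwise, $s^2|\varphi_s'|\le\min\{1,\Lambda s\varphi_s+\xi\}$. Lemma 3, applied to the $d$ coordinates of $Y$, gives $\mathbb E[\|Y\|\mathbf 1_{\|Y\|>\Lambda^2}]\le\xi$. Hence
$$s^2|\mathcal B(1)|+s^2\|\mathcal B(y)\|\lesssim\lambda+\xi.$$
By (7), it follows that $\lambda\ge\xi$ and $\|m\|\lesssim\xi/\lambda\le1$. Expanding the square gives
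$$s^2\big|\mathcal B(\|y-m\|^2)-\mathcal B(\|y\|^2)\big|\lesssim\xi.\tag{9}$$

*The remainder.* We claim that
$$s^2\mathcal R(\zeta)\lesssim\xi(\|\zeta\|+\|\zeta\|^2).\tag{10}$$
If $t\ge s$, bound the sine by $1$ and use (7). Suppose $t<s$. By the symmetry of $T$ and Lemma 3,
$$\mathcal A(1)=e^{-t^2/(2s^2)}\,\mathbb E\big[\varphi_s(T)\cosh(tT/s^2)\big]\ge e^{-1/2}f_{T+sZ}(0)\ge\Lambda^{-C}.$$
So $\|m\|\lesssim\xi/s$. The function $\tau\mapsto\mathbb E[\sin\langle\zeta,Y\rangle\,\varphi_s(\tau-T)]$ is odd. It is $C/s$-Lipschitz, because the density of $T$ is at most $C$. Thus
$$|\mathcal A(\sin\langle\zeta,y-m\rangle)|\le Ct/s+\|\zeta\|\|\mathcal A(y)\|\lesssim(t+\|\zeta\|\xi)/s.$$
Since $\xi\le t$, this proves (10).

*Averaging.* Average (8) over a centered Gaussian $\zeta\in E$ with covariance $\sigma^2I$, where $\sigma\ge1$. Using (9) and (10), we get
$$s^2\mathcal B(1)\le s^2\mathcal B\big(e^{-\sigma^2\|y-m\|^2/2}\big)+3\sigma^2s^2\mathcal B(\|y\|^2)+\Lambda^C\sigma^2\xi.$$
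By Lemma 3, the first term on the right is at most $\mathbb Ee^{-\sigma^2\|Y-m\|^2/2}\le(C\sqrt d/\sigma)^d$. Choose $\sigma=C\sqrt d\,\xi^{-1/d}$, so that this is at most $\xi$. Divide by $\sigma^2$ and use (7) and the definition of $\beta$. The result is
$$s^2\mathcal B(\|y\|^2)\ge\Lambda^{C_0-C}\xi.$$
Now $2\mathcal B(\|y\|^2)$ is the sum of $-\partial_v^2G$ over an orthonormal basis of $E$, and $d\le8\Lambda$. By (6), one of these basis vectors has the required property. □

### 5.3 The search

---

**Subroutine 2** Depth from a summary

**Input:** Query point $x$, summary $\nu$, parameters $\xi,d$.

**Output:** An estimate of $\mathrm{HD}(x)$.

1. If $\|x\|<\beta$, return $1/2$. If $\|x\|>\Lambda$, return $0$. Otherwise set $r=R$ and $\mathcal L=\{0\}$.
2. For each $w_0\in\mathcal L$ such that $D=B(w_0,2r)\cap\{s\ge\xi\}$ is nonempty:
   - Find $w\in D$ satisfying (4), and record $\tilde G(w)$.
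   - Let $E$ be spanned by eigenvectors for the $\min(d,n)$ smallest eigenvalues of $\nabla^2\tilde\Psi(w)$.
   - Let the children of $w_0$ be the points of an $r/4$-net of $w+(E\cap B(0,3r))$.
3. Replace $\mathcal L$ by the set of all children and halve $r$. If $r\ge\xi/6$, go to step 2.
4. Return $(1-\tilde G_{\max})/2$, where $\tilde G_{\max}$ is the largest recorded value.

---

**Lemma 18** (Correctness of Subroutine 2). *For every $x$, Subroutine 2 returns $\mathrm{HD}(x)$ within $C\beta$, in time $\mathrm{poly}(N,n)\,\xi^{-O(d)}$.*

*Proof.* A child is within $5r$ of its parent, so every set $D$ lies in $\Omega$. A net of size $C^d$ is obtained by projecting onto the ball the nearby points of a grid of mesh $r/(2\sqrt d)$. There are $O(\Lambda)$ rounds, and hence $\xi^{-O(d)}$ centers in total. This gives the running time.

By Lemmas 12 and 14, it suffices to show that some recorded $w$ has $G(w)\ge\sup G-C\beta$. We show that, until this happens, $\mathcal L$ contains a center $w_0$ within $r$ of $w^*$. This is true initially. The point $w$ computed for such a center is almost critical by Lemma 15, and $\|w-w^*\|\le3r$. If $\|w-w^*\|\le s$, we are done by Lemma 16(1). This is necessarily the case in the last round, where $3r<\xi$.

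Otherwise let $v$ be the unit vector pointing from $w$ to $w^*$. We claim that $\mathrm{dist}(v,E)\le1/12$. This is trivial if $n\le d$. If $n>d$, consider $M=s^2\nabla^2\tilde\Psi(w)$. Using Lemma 14, we have three facts.

- All eigenvalues of $M$ are at least $-\Lambda^C\xi$, because $\Psi$ is convex.
- We have $v^TMv\le\Lambda^C\xi$, by Lemma 16(2).
- The $(d+1)$st smallest eigenvalue is at least $\Lambda^{C_0-C}\xi$. Indeed, every subspace of dimension $d+1$ meets $x^\perp\times\{0\}$ in dimension at least $d$, and Lemma 17 applies.

Together they give $\mathrm{dist}(v,E)^2\le\Lambda^{C-C_0}\le1/144$. So $w^*$ is within $r/4$ of $w+(E\cap B(0,3r))$, and some child is within $r/2$ of $w^*$. □

## 6 Robust log-concave floating body estimation

We now combine the two subroutines.

**Theorem 19** (Robust depth estimation). *Let $X\in\mathbb R^n$ have a symmetric log-concave density. Let $\eta,\delta\in(0,1/3)$ and let $k\ge2$ be an integer. Given $s_m,s_M$ and an $\eta$-corrupted sample of size*
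$$N=O\big((n^{4k}+n/\eta^2)\log(1/\delta)\big),$$
*a deterministic algorithm constructs a function $\widetilde{\mathrm{HD}}$ such that, with probability at least $1-\delta$,*
$$\sup_{x\in\mathbb R^n}\big|\widetilde{\mathrm{HD}}(x)-\mathrm{HD}(x)\big|\le C\eta^{1-1/k}\log^C(1/\eta).$$
*The construction takes time $\mathrm{poly}(N)\log(2s_M/s_m)$, and each evaluation takes time $\mathrm{poly}(N)\,\eta^{-O(k)}$.*

*If the sample is clean, the same conclusion holds with $N=O(n\eta^{-2}\log(1/\delta))$. In that case $s_m,s_M$ are not needed, and the construction takes time $\mathrm{poly}(N)$.*

*Proof.* We may assume that $\eta$ is below a small constant, as otherwise the bound is trivial. We may also assume $k\le\log(1/\eta)$, since larger $k$ change the bound by only a constant factor. Take $p=d=4k$ and $\xi=Cp^2\eta^{1-2/p}$. Then $\frac12\log(1/\eta)\le\Lambda\le\log(1/\eta)$. Hence $d\le8\Lambda$ and $\beta\le C\eta^{1-1/k}\log^C(1/\eta)$.

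Split the sample into $O(\log(1/\delta))$ equal blocks. Run Subroutine 1 on each with corruption parameter $4\eta$. By Hoeffding's inequality, with probability at least $1-\delta$ the event of Lemma 11(1) holds for at least $80\%$ of the clean blocks. At most $25\%$ of the blocks have more than a $4\eta$ fraction of replaced points. So a majority of the blocks produce a pair $S,\nu$ as in Lemma 11.

For such a block, $S^{-1/2}X$ and $\nu$ satisfy the assumptions of Section 5. Depth is invariant under invertible linear maps. By Lemma 18, Subroutine 2 applied to $S^{-1/2}x$ therefore returns $\mathrm{HD}(x)$ within $C\beta$, for every $x$. Let $\widetilde{\mathrm{HD}}(x)$ be the median of the answers of all blocks, where a run that fails or exceeds its time bound answers $0$.

For a clean sample, use Lemma 11(2) instead. □

Taking $k=\lfloor\log(1/\eta)\rfloor$ gives error $C\eta\log^C(1/\eta)$ in quasi-polynomial time. For constant $k$ we get the announced membership oracle.

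**Theorem 20** (Robust membership). *Fix $\gamma\in(0,1)$. Let $X$ be as above, let $q\in(1/2,1)$, $\epsilon>0$ and $\delta\in(0,1/3)$, and put $\epsilon_1=(1-q)\min\{1,\epsilon/s_M\}$. Given $s_m,s_M$ and a $c_\gamma\epsilon_1^{1+\gamma}$-corrupted sample, there is an algorithm that, with probability at least $1-\delta$, gives $\epsilon$-weak membership decisions for $\Phi_qX$ at all query points. Its time and sample complexity are*
$$\mathrm{poly}\big(n,1/\epsilon_1,\log(2s_M/s_m),\log(1/\delta)\big),$$
*with degree $O(1/\gamma)$. If the sample is clean, $O_\gamma(n\epsilon_1^{-2-2\gamma}\log(1/\delta))$ samples suffice and $s_m$ is not needed.*

*Proof.* Apply Theorem 19 with $k=\lceil3/\gamma\rceil$ and $\eta=c_\gamma\epsilon_1^{1+\gamma}$. Since $(1+\gamma)(1-1/k)>1$, the error is at most $\epsilon_1/4$ when $c_\gamma$ is small. Let $K=\Phi_qX$. Assert $x\in K_\epsilon$ if $\widetilde{\mathrm{HD}}(x)\ge1-q$, and assert $x\notin K_{-\epsilon}$ otherwise.

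The support function of $K$ is $h(\theta)=Q_q(\langle X,\theta\rangle)$ [MR91]. For a unit vector $\theta$, the hazard rate of $\langle X,\theta\rangle$ is nondecreasing by log-concavity. By Lemma 3 it is at least $1/(2s_M)$ at $0$.

If $x\notin K_\epsilon$, then $\langle x,\theta\rangle>h(\theta)+\epsilon$ for some unit $\theta$. Hence
$$\mathrm{HD}(x)\le(1-q)e^{-\epsilon/(2s_M)}<1-q-\epsilon_1/4.$$
If $x\in K_{-\epsilon}$, then $|\langle x,\theta\rangle|\le h(\theta)-\epsilon$ for all unit $\theta$. Hence
$$\mathrm{HD}(x)\ge(1-q)e^{\epsilon/(2s_M)}>1-q+\epsilon_1/4.$$
So the assertion is always correct. □

## 7 A statistical query lower bound

A *statistical query* algorithm with tolerance $\tau$ submits functions $\psi:\mathbb R^n\to[-1,1]$ and receives their expectations with adversarial error at most $\tau$. We take expectations under a contaminated distribution $(1-\eta)\mu+\eta\mu'$, where $\mu$ is the distribution of $X$ and $\mu'$ is arbitrary. The proof follows the moment matching method of [FGR+17, DKS17], in the conditional form used for regression in [DKS19]. We use a uniform coordinate, which makes depth change to first order under a shear.

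**Theorem 21.** *For every even $k\ge2$ there is $c_k>0$ with the following property. Let $0<\eta\le c_k$, $\epsilon=c_k\eta^{1-1/k}$ and $n\ge n_0(k,\eta)$. No algorithm making at most $\exp(n^{1/3})$ statistical queries of tolerance $n^{-k/8}$ can estimate the depth of a given point within $\epsilon$, with probability $2/3$, for all symmetric log-concave $X$ with $I/4\preceq\Sigma\preceq2I$. The same holds for $\epsilon$-weak membership in $\Phi_{3/4}X$.*

*Proof.* Let $c',c''$ be small constants depending on $k$. Put $L=(c'/\eta)^{1/k}\ge1$ and $b=c''\eta L$. Let $T$ be uniform on $[-1,1]$.

*Matching moments.* We first construct a symmetric log-concave variable $Y$, supported on an interval $[-R_k,R_k]$ with $R_k\ge1$, such that
$$(1-\eta)\mathbb EY^j+\eta\,\mathbb E(LT)^j=\mathbb EZ^j\qquad(0\le j\le k).$$
The prescribed moments of $Y$ are within $O_k(c')$ of the Gaussian ones. Take the density $\varphi_1\mathbf 1_{[-R_k,R_k]}+\chi P$. Here $\chi\ge0$ is a fixed smooth even bump supported in $[-1,1]$, and $P$ is an even polynomial of degree at most $k$. The map from $P$ to the even moments of $\chi P$ up to order $k$ is given by an invertible Gram matrix. So for large $R_k$ and small $c'$, the required $\chi P$ is as small as we like in $C^2$. The density is then positive and log-concave on its support.

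For $|\tau|\le1$, the numbers $\Delta_j=\mathbb E(Y+b\tau)^j-\mathbb EY^j$ are $O_k(b)$, and $\Delta_0=0$. Let $P_\tau$ be the polynomial of degree at most $k$ with
$$\frac12\int_{-1}^1y^jP_\tau(y)\,dy=-\frac{(1-\eta)\Delta_j}{\eta L^j}\qquad(0\le j\le k).$$
The right sides are $O_k(c'')$, so $|P_\tau|\le1$ on $[-1,1]$. Thus $g_\tau(y)=(1+P_\tau(y/L))/(2L)$ is a density on $[-L,L]$. The mixture of $Y+b\tau$ and $g_\tau$ with weights $1-\eta$ and $\eta$ has the same first $k$ moments as $Z$.

*The distributions.* Under $\mu_0$, the first coordinate is $T$ and the others are independent standard Gaussians. For a unit vector $v\perp e_1$, obtain $\mu_v$ by replacing the coordinate along $v$ by $Y+bT$, with $Y$ independent. These distributions are symmetric and log-concave, and satisfy the covariance bounds. Obtain the contaminated distribution $\nu_v$ from $\mu_v$ by redrawing the coordinate along $v$ from $g_T$ with probability $\eta$.

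*They have different answers.* Let $r=1/(4R_k)$, $a=rb$ and $x=(1-a/4)e_1/2$. Under $\mu_0$, each marginal $\langle X,e_1+u\rangle$ with $u\perp e_1$ has density at most $1/2$. So $K=\Phi_{3/4}X$ contains $e_1/2$. It also contains $B(0,1/5)$, by Lemma 3. Hence $x\in K_{-a/20}$ and $\mathrm{HD}(x)\ge1/4$.

Under $\mu_v$, take $\theta=(1+a)e_1-rv$, so that $\|\theta\|\le2$ and $\langle X,\theta\rangle=T-rY$. For $0\le h\le3/4$ we have $P(T-rY\ge h)=(1-h)/2$. Also $\langle x,\theta\rangle\ge1/2+a/4$. So $\mathrm{HD}(x)\le1/4-a/8$, and $x$ is at distance at least $a/8$ from the floating body. Choose $c_k$ so that $\epsilon<a/20$. Then no answer is correct for both $\mu_0$ and $\mu_v$, in either problem.

*They are indistinguishable.* Let $\ell_v=d\nu_v/d\mu_0-1$. Its squared norm $M$ in $L^2(\mu_0)$ is finite and depends only on $k$ and $\eta$. Given the first coordinate, its Hermite expansion along $v$ has no terms of degree at most $k$. Hence
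$$|\langle\ell_v,\ell_{v'}\rangle|\le M|\langle v,v'\rangle|^{k+1}.$$
By a random choice, there are $e^{c\sqrt n}$ unit vectors in $e_1^\perp$ with pairwise inner products at most $n^{-1/4}$ in absolute value. Suppose that a query $\psi$ has $\langle\psi,\ell_v\rangle>n^{-k/8}$ for $J$ of them. The Cauchy–Schwarz inequality gives
$$J^2n^{-k/4}\le JM+J^2Mn^{-(k+1)/4},$$
so $J\le2Mn^{k/4}$ for large $n$. The same applies to $-\psi$.

Now answer every query by its expectation under $\mu_0$. For each outcome of the algorithm's randomness, these answers are also valid for all but an $o(1)$ fraction of the $\nu_v$. So the algorithm cannot succeed with probability $2/3$ on $\mu_0$ and on every $\nu_v$. □
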